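\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{{H_\infty}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of the Brown--King Reduction Bound under Exact
Koopman Closure Using One Triangular Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brown and King certify balanced truncation for nonlinear systems that are
Lipschitz in the input and whose unforced dynamics have an exact, stable,
finite-dimensional Koopman lift spanning the state and the output. Suppose
that the linear surrogate is minimal and that the full and reduced
trajectories start at rest and stay in a prescribed compact set. Their main
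theorem bounds the induced $L^2$ error by twice the gain of the surrogate
plus twice the sum of the discarded Hankel singular values. Their proof
quotes the Enns--Glover bound. We prove the theorem in full without quoting
that bound or any of their lemmas. One LU factorization of $sI-A$ writes a
balanced transfer function as a sum of rank-one terms whose partial sums
are its truncations. The diagonal entries of the two transformed Lyapunov
equations then bound the terms. For approximate closure, the same lemma
gives a bound under small-gain conditions. That bound differs from the one
Brown and King state, which fails for a two-state linear system.
\end{abstract}

\section{Introduction}

\subsection{Nonlinear Certification via a Linear Bound}

Balanced truncation \cite{moore} comes with an error estimate. If a stable
linear time-invariant (LTI) system $G^L$ has Hankel singular values
$\nu_1\ge\dots\ge\nu_q$, its truncation $G_r^L$ of order $r$ satisfies the
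bound of Enns \cite{enns} and Glover \cite{glover},
\begin{equation}\label{eq:eg}
\|G^L-G_r^L\|_\Hi\le 2\sum_{k>r}\nu_k .
\end{equation}

Brown and King \cite{bk} carry this estimate over to a nonlinear system $G$
with exact Koopman closure. Their Theorem~1 represents $G$ as an LTI
surrogate $G^L$ driven by a signal $v(x,u)$ that has the same norm as the
input $u$. Their Theorem~2, the main result, assumes that $G^L$ is minimal
and shows that the reduced nonlinear model $G_r$ obeys
\begin{equation}\label{eq:bk}
\|G-G_r\|_{\Hi(\mathcal U)}\le 2\|G^L\|_\Hi+2\sum_{k>r}\nu_k .
\end{equation}
Here $\mathcal U$ is any class of inputs that keep both trajectories,
started at rest, in the set where the lift is valid.

Their argument builds $v$ from a generalized singular value decomposition
\cite{bksvd}, rebuilds it in balanced coordinates, splits the error into an
input mismatch and a linear truncation error, and cites \eqref{eq:eg}. The
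Hankel singular values enter only through that citation. A complete proof
of \eqref{eq:bk} along these lines therefore includes a proof of
\eqref{eq:eg}.

\begin{table*}[t]
\centering
\caption{Routes to the Linear Estimate Behind \eqref{eq:bk}}
\label{tab:routes}
\begin{tabular}{llcc}
\toprule
\textbf{Approach} & \textbf{Main computation} &
\textbf{Iterated over orders?} & \textbf{Repeated values counted}\\
\midrule
Frequency domain \cite{enns,zdg} &
block inverse, two Schur complement identities, eigenvalue estimate &
yes & once\\
Time domain \cite{redmann} &
sum and difference systems, two dissipation inequalities &
yes & once\\
\midrule
\textbf{This work} & diagonals of two triangular matrices &
no & with multiplicity, as in \eqref{eq:bk}\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{The Truncation Lineage: Frequency vs.\ Time}

The frequency-domain proof of \eqref{eq:eg} goes back to Enns \cite{enns}.
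It is given in \cite[Ch.~7]{zdg}, and its calculation is retraced in
\cite{reiter}. One expresses the error through a Schur complement of
$sI-A$, derives two Lyapunov identities for that complement, and estimates
an eigenvalue when the discarded singular values coincide. The step is then
repeated at each lower order. Stability of the intermediate models comes
from the theorem of Pernebo and Silverman \cite{ps}, which assumes a gap at
the cut.

Time-domain proofs \cite{sr,redmann,borja} use dissipation instead. A short
one is Redmann's \cite{redmann}, specialized to an infinite horizon. It
forms the difference and the sum of the full and reduced states, and weights
them by the Gramian and its inverse. The two resulting energy inequalities
contain a common cross term, which can be eliminated when the discarded
singular values coincide. No stability theorem is needed, but the step must
again be iterated.

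\subsection{The Contribution: One Factorization for All Orders}

Gaussian elimination commutes with passing to a leading block, and
truncation is passage to a leading block. So one factorization $sI-A=LU$
describes every truncation at once. If $L$ and $U$ are given the same
diagonal, the required estimates can be read from the diagonals of two
triangular matrices. This is Lemma~\ref{lem:lu}, the only lemma of the
paper. Table~\ref{tab:routes} compares it with the earlier routes.

Theorems~\ref{thm:lift} and~\ref{thm:main} recover Theorems~1 and~2 of
\cite{bk} with no added hypothesis. The proof is simpler in three respects.
\begin{enumerate}
\item \textbf{No imported estimate.} The bound \eqref{eq:eg} falls out of
the lemma. There is no block inversion formula, storage function or
induction on the order.
\item \textbf{No stability theory for the truncation.} We work in the open
right half-plane, where the needed invertibility is immediate. The case
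$\nu_r=\nu_{r+1}$ is included.
\item \textbf{No second lift and no mismatch term.} The map $v$ is one
formula, and the two outputs are estimated separately.
\end{enumerate}
Theorem~\ref{thm:approx} treats approximate closure under small-gain
conditions. It replaces Theorem~3 of \cite{bk}, which is false as stated
(Appendix~\ref{app:counter}).

Several ingredients are borrowed. Separating the unforced lifted dynamics
from the input term appears in \cite{iacob,bk}. Restoring the norm by
padding in the kernel of $B$ is the idea of \cite{bksvd,bk}. Elimination
without pivoting for matrices with positive definite symmetric part was
analyzed by Golub and Van Loan \cite{gvl}, who also control the triangular
factors through that part. The closest ancestor of Lemma~\ref{lem:lu} is
Enns's proof: our $k$th pivot is his Schur complement for the removal of
state $k$. What we add is the derivation of all the estimates from a single
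factorization, which we have not seen elsewhere.

\section{Background and Notation}

Table~\ref{tab:norms} lists the norms. Signals are defined for $t\ge0$, and
all systems start at rest. We write $X^*$ for the conjugate transpose,
$X^{-*}$ for its inverse, and $X\succ Y$ when $X-Y$ is positive definite.
For a square matrix, $X_r$ is the leading $r\times r$ block. For input and
output matrices, $B_r$ consists of the first $r$ rows and $C_r$ of the
first $r$ columns. The matrix $E_r$ consists of the first $r$ columns
of $I_q$.

\begin{table}[h]
\centering
\caption{Norms}
\label{tab:norms}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$\|\cdot\|$ & Euclidean norm, or the matrix norm it induces\\
$\|u\|_{L^2}$ & $(\int_0^\infty\|u(t)\|^2\,dt)^{1/2}$\\
$\|H\|_\Hi$ & $\sup_{\re s>0}\|H(s)\|$, for a transfer function $H$\\
$\|G\|_{\Hi(\mathcal U)}$ &
$\sup_{u\in\mathcal U\setminus\{0\}}\|G(u)\|_{L^2}/\|u\|_{L^2}$\\
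\bottomrule
\end{tabular}
\end{table}

The estimates use two textbook facts.

\emph{Elimination} \cite[Sec.~3.5]{hj}. A complex square matrix whose
leading blocks are all invertible equals $L_0\Lambda U_0$, where $L_0$ is
unit lower triangular, $U_0$ is unit upper triangular, and $\Lambda$ is
diagonal and invertible. Absorbing a diagonal square root of $\Lambda$ into
each side gives a factorization $LU$ in which $L$ and $U$ have the same
diagonal.

\emph{Plancherel.} If $sI-A$ is invertible for $\re s>0$, the LTI system
with transfer function $H(s)=C(sI-A)^{-1}B$ satisfies
\begin{equation}\label{eq:gain}
\|Hw\|_{L^2}\le\|H\|_\Hi\|w\|_{L^2}.
\end{equation}
Indeed, apply Plancherel's theorem on the line $\re s=\sigma$ and let
$\sigma\downarrow0$. For Hurwitz $A$, $\|H\|_\Hi$ is the usual $\Hi$ norm.

\section{Results}

\subsection{Preliminary Result: A Triangular Expansion}

\begin{lemma}[Rank-one expansion of a balanced system]\label{lem:lu}
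Let $N=\diag(\nu_1,\dots,\nu_q)\succ0$, and let the real matrices $A,B,C$
satisfy
\begin{equation}\label{eq:lyap}
NA+A^\top N=-C^\top C,\qquad AN+NA^\top=-BB^\top .
\end{equation}
Fix $s$ with $\re s>0$. There are columns $c_k$ and rows $b_k$ with
\[
\|c_k\|^2\le2\nu_k,\qquad\|b_k\|^2\le2\nu_k\qquad(1\le k\le q)
\]
such that, for every $1\le r\le q$, the matrix $sI-A_r$ is invertible and
\begin{equation}\label{eq:expand}
C_r(sI-A_r)^{-1}B_r=\sum_{k\le r}c_kb_k .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Factorization.} Put $M=sI-A$. Since $\re s>0$, \eqref{eq:lyap} gives
\begin{equation}\label{eq:M}
NM+M^*N\succ C^\top C,\qquad MN+NM^*\succ BB^\top .
\end{equation}
As $N$ is diagonal, $N_rM_r+M_r^*N_r\succ0$, so every $M_r$ has trivial
kernel. Hence $M=LU$, with $L$ lower triangular, $U$ upper triangular and
$L_{kk}=U_{kk}\ne0$. Let $c_k$ be the columns of $CU^{-1}$ and $b_k$ the
rows of $L^{-1}B$. By triangularity, $M_r=L_rU_r$, the columns of
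$C_rU_r^{-1}$ are $c_1,\dots,c_r$, and the rows of $L_r^{-1}B_r$ are
$b_1,\dots,b_r$. This proves \eqref{eq:expand}.

\emph{Diagonal entries.} By congruence, \eqref{eq:M} becomes
\begin{align*}
(CU^{-1})^*(CU^{-1})&\prec U^{-*}NL+(U^{-*}NL)^*,\\
(L^{-1}B)(L^{-1}B)^*&\prec UNL^{-*}+(UNL^{-*})^*.
\end{align*}
The $k$th diagonal entries on the left are $\|c_k\|^2$ and $\|b_k\|^2$. On
the right, $U^{-*}NL$ is a product of lower triangular matrices and
$UNL^{-*}$ is a product of upper triangular matrices. Each has $k$th
diagonal entry $\nu_kL_{kk}/\overline{L_{kk}}$, of modulus $\nu_k$.
\end{proof}

\subsection{Main Results Part 1: Exact Koopman Closure}

The next definition keeps only the axioms that we use. Every system in the
class $\mathcal J$ of \cite[Def.~4]{bk} satisfies them.

\begin{definition}[Systems with exact closure]\label{def:class}
Let $G$ be the system $\dot x=f(x,u)$, $y=h(x)$, with $x\in\R^n$ and
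$u\in\R^p$. Let $\mathcal X\ni0$ be compact and let $f$ be continuous on
$\mathcal X\times\R^p$. We say that $G$ has \emph{exact closure} if there
are a map $\varphi:\R^n\to\R^q$, matrices $A,C$ and constants
$\alpha,\beta$ such that, for $x\in\mathcal X$ and $u\in\R^p$:
\begin{enumerate}
\item[(a)] $\varphi$ is $C^1$ on $\mathcal X$, $\|D\varphi(x)\|\le\alpha$,
$\varphi(0)=0$, and the first $n$ entries of $\varphi(x)$ are $x$;
\item[(b)] $\|f(x,u)-f(x,0)\|\le\beta\|u\|$;
\item[(c)] $h(x)=C\varphi(x)$, and $A$ is Hurwitz;
\item[(d)] $D\varphi(x)f(x,0)=A\varphi(x)$.
\end{enumerate}
\end{definition}

\begin{theorem}[Norm-preserving input; {\cite[Thm.~1]{bk}}]\label{thm:lift}
If $G$ has exact closure, there are $B\in\R^{q\times(q+p)}$ and
$v:\mathcal X\times\R^p\to\R^{q+p}$ such that
\begin{equation}\label{eq:lift}
\begin{aligned}
D\varphi(x)f(x,u)&=A\varphi(x)+Bv(x,u),\\
\|v(x,u)\|&=\|u\| .
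\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Let $g=D\varphi(x)\big(f(x,u)-f(x,0)\big)$. Choose a constant invertible
matrix $K$ with $\|K^{-1}g\|\le\|u\|$ throughout $\mathcal X\times\R^p$. By
(a) and (b), $K=(1+\alpha\beta)I$ will do. With $e$ a unit vector in
$\R^p$, set
\[
B=\begin{bmatrix}K&0\end{bmatrix},\qquad
v=\begin{bmatrix}K^{-1}g\\[2pt]
\sqrt{\|u\|^2-\|K^{-1}g\|^2}\;e\end{bmatrix}.
\]
Then $\|v\|=\|u\|$ and $Bv=g$, and (d) gives \eqref{eq:lift}.
\end{proof}

From here on, $(B,v)$ is \emph{any} pair satisfying \eqref{eq:lift}. In
particular, the anisotropic pairs constructed in \cite{bk} are covered.

\begin{definition}[Surrogate and reduced model]\label{def:red}
The surrogate $G^L$ is the LTI system $(A,B,C)$, assumed minimal. Let $T$
be a balancing transform \cite{moore}. This means that
$(\tilde A,\tilde B,\tilde C)=(TAT^{-1},TB,CT^{-1})$ satisfies
\eqref{eq:lyap}, where $\nu_1\ge\dots\ge\nu_q>0$ are the Hankel singular
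values. Put $R=[\,I_n\ \ 0\,]T^{-1}$. For $r<q$, let $G_r^L$ be the LTI
system $(\tilde A_r,\tilde B_r,\tilde C_r)$, and let $G_r$ be
\begin{equation}\label{eq:red}
\dot z_r=\tilde A_rz_r+\tilde B_r\,v(RE_rz_r,u),\qquad y_r=\tilde C_rz_r .
\end{equation}
A class $\mathcal U\subset L^2$ is \emph{admissible} if, for each
$u\in\mathcal U$, both $x(t)$ and $RE_rz_r(t)$ exist and lie in
$\mathcal X$ for all $t\ge0$.
\end{definition}

\begin{remark}[Agreement with the model of \cite{bk}]
Brown and King write \eqref{eq:red} with the orthogonal projection
$B^\dagger Bv$ in place of $v$. Since $BB^\dagger B=B$, the differential
equation is the same. The projection equals $B^\dagger g$, so it is
continuous, and its norm is at most $\|u\|$. It can therefore replace $v$
below if $v$ is not measurable.
\end{remark}

\begin{theorem}[Reduction bound; {\cite[Thm.~2]{bk}}]\label{thm:main}
Let $G$ have exact closure, let $G^L$ be minimal, and let $\mathcal U$ be
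admissible. Then
\begin{align}
\|G-G_r\|_{\Hi(\mathcal U)}&\le\|G^L\|_\Hi+\|G_r^L\|_\Hi\label{eq:first}\\
&\le2\|G^L\|_\Hi+2\sum_{k=r+1}^q\nu_k .\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: The linear gains.} Apply Lemma~\ref{lem:lu} to
$(\tilde A,\tilde B,\tilde C)$. For $\re s>0$, the matrix $sI-\tilde A_r$
is invertible and
\[
\|G_r^L(s)\|=\Big\|G^L(s)-\sum_{k>r}c_kb_k\Big\|
\le\|G^L\|_\Hi+2\sum_{k>r}\nu_k .
\]
This is \eqref{eq:second}.

\emph{Step 2: The outputs.} Fix $u\in\mathcal U$. Along the two
trajectories put $w=v(x,u)$ and $w_r=v(RE_rz_r,u)$. The chain rule and
\eqref{eq:lift} give $y=G^Lw$, and \eqref{eq:red} says $y_r=G_r^Lw_r$.
Neither $w$ nor $w_r$ exceeds $u$ in norm. So \eqref{eq:gain} and
$\|y-y_r\|_{L^2}\le\|y\|_{L^2}+\|y_r\|_{L^2}$ give \eqref{eq:first}.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed
for it.

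\begin{remark}[What the bound measures]
Step~2 uses no cancellation between $y$ and $y_r$. It also shows that the
model with zero output has error at most $\|G^L\|_\Hi$. Thus \eqref{eq:bk}
limits the size of the error, but it does not show that $G_r$ tracks $G$.
\end{remark}

\subsection{Main Results Part 2: Approximate Koopman Closure}

Say that $G$ has \emph{approximate closure} if (a)--(c) hold and
\[
D\varphi(x)f(x,0)=A\varphi(x)+f_{\rm error}(\varphi(x))
\qquad(x\in\mathcal X),
\]
where $f_{\rm error}:\R^q\to\R^q$ is Borel and
$\|f_{\rm error}(\eta)\|\le c\|\eta\|$ for some constant $c$. The
construction in Theorem~\ref{thm:lift} still gives $Bv=g$ and
$\|v\|=\|u\|$, with $B$ of full row rank. Fix any pair with these three
properties, and keep the notation of Definition~\ref{def:red}.

For $k\in\{r,q\}$ define
\begin{align*}
\delta_k(\zeta)&=E_k^\top Tf_{\rm error}(T^{-1}E_k\zeta),\\
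\Phi_k(s)&=(sI-\tilde A_k)^{-1}\tilde B_k .
\end{align*}
The reduced model $G_r$ is now \eqref{eq:red} with $\delta_r(z_r)$ added to
the state equation. Let $\ell_k$ be the induced $L^2$ gain of the loop
$\zeta\mapsto d$ given by $\dot d=\tilde A_kd+\delta_k(\zeta)$. When
$\ell_k<1$, put
\[
\xi_k=\frac{\ell_k\,\|\Phi_k\|_\Hi}{1-\ell_k}.
\]
These are the loop gains and small-gain gaps of \cite{bk}, from which we
take the treatment of the residual as feedback.

\begin{theorem}[Reduction bound with a residual]\label{thm:approx}
Let $G$ have approximate closure, let $B$ have full row rank, let $G^L$ be
minimal, and let $\mathcal U$ be admissible. If $\ell_q<1$ and $\ell_r<1$,
then
\begin{equation}\label{eq:approx}
\begin{aligned}
\|G-G_r\|_{\Hi(\mathcal U)}\le{}&2\|G^L\|_\Hi+2\sum_{k>r}\nu_k\\
&+\|\tilde C\|\,\xi_q+\|\tilde C_r\|\,\xi_r .
\end{aligned}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:approx}. When the residual vanishes,
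\eqref{eq:approx} is \eqref{eq:bk}. In \cite[Thm.~3]{bk} the gaps $\xi_k$
are not multiplied by the norms of the output matrices.
Appendix~\ref{app:counter} uses this to refute that statement.

\section{Example}\label{sec:example}

Take $\varphi(x)=x$ and the non-affine system
\[
\dot x=Ax+\sin(u)\begin{bmatrix}\cos x_2\\ \sin x_2\end{bmatrix},\qquad
A=\begin{bmatrix}-4&-9\\3&-12\end{bmatrix},
\]
with $y=x_1+x_2$. The choice $K=I$ is allowed, so $B=[\,I_2\ \ 0\,]$ and
$C=[\,1\ \ 1\,]$. Equations \eqref{eq:lyap} hold with
$N=\diag(\frac18,\frac1{24})$, so this realization is already balanced.

Let $\chi(s)=s^2+16s+75$. The pivots of $sI-A$ are $s+4$ and
$\chi(s)/(s+4)$, and Lemma~\ref{lem:lu} produces
\[
c_1b_1=\frac{[\,1\ \ 0\ \ 0\,]}{s+4},\qquad
c_2b_2=\frac{(s-5)\,[\,3\ \ \ s+4\ \ \ 0\,]}{(s+4)\chi(s)} .
\]
Their sum is $G^L(s)=[\,s+15\ \ \ s-5\ \ \ 0\,]/\chi(s)$. As $s\to0$, their
norms tend to $\frac14=2\nu_1$ and $\frac1{12}=2\nu_2$. Both $G^L$ and
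$G_1^L$ peak at zero frequency, with
\[
\|G^L\|_\Hi=\tfrac{\sqrt{10}}{15}<\tfrac14=\|G_1^L\|_\Hi .
\]
For $r=1$, the bounds \eqref{eq:first} and \eqref{eq:second} are about
$0.461$ and $0.505$.

\smallskip\noindent\textbf{Takeaway.} The constant $2$ in
Lemma~\ref{lem:lu} is sharp. Truncation can also raise the gain, so the
tail term cannot be dropped from Step~1 of Theorem~\ref{thm:main}.

\section{Conclusion}

Under exact closure, the Brown--King bound follows from two facts. The full
and reduced outputs are responses of linear systems to signals no larger
than the input. The transfer functions of those systems differ by rank-one
terms of norm at most $2\nu_k$, which one LU factorization exhibits. A
closure residual that meets the small-gain conditions adds one term for
each model.

\appendices

\section{Approximate Closure: Proof of Theorem~\ref{thm:approx}}
\label{app:approx}

\begin{proof}
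Let $k\in\{r,q\}$. Since $B$ has full row rank,
$\tilde A_kN_k+N_k\tilde A_k^\top=-\tilde B_k\tilde B_k^\top\prec0$. Hence
$\tilde A_k$ is Hurwitz and $\xi_k$ is finite.

Fix $u\in\mathcal U$, and put $z_q=T\varphi(x)$ and $w_k=v(RE_kz_k,u)$. At
both orders,
\[
\dot z_k=\tilde A_kz_k+\tilde B_kw_k+\delta_k(z_k).
\]
So $z_k=\Phi_kw_k+d_k$, where $d_k$ is the response of the loop to $z_k$.
Write $\|\cdot\|_\tau$ for the $L^2$ norm on $[0,\tau]$. The loop is
causal, and therefore
\[
\|d_k\|_\tau\le\ell_k\|z_k\|_\tau
\le\ell_k\big(\|\Phi_k\|_\Hi\|u\|_{L^2}+\|d_k\|_\tau\big).
\]
All these quantities are finite. Rearranging and letting $\tau\to\infty$
gives $\|d_k\|_{L^2}\le\xi_k\|u\|_{L^2}$. Finally,
\[
y-y_r=G^Lw_q-G_r^Lw_r+\tilde Cd_q-\tilde C_rd_r .
\]
Bound the first two terms as in the proof of Theorem~\ref{thm:main}, and
the last two by the estimate just obtained.
\end{proof}

\section{A Counterexample to Theorem~3 of \cite{bk}}
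\label{app:counter}

That theorem is set in the balanced coordinates of
Definition~\ref{def:red}. Assuming $\ell_q,\ell_r<1$, it asserts that
$\|G-G_r\|_{\Hi(\mathcal U)}$ is at most
\begin{equation}\label{eq:claimed}
\begin{aligned}
&\|\tilde C_0-I\|\,\|\Phi_q\|_\Hi+\|\tilde C_{r,0}-I\|\,\|\Phi_r\|_\Hi\\
&\qquad+\xi_q+\xi_r+2\|\Phi_q\|_\Hi+2\sum_{k>r}\mu_k .
\end{aligned}
\end{equation}
Here $\tilde C_0$ and $\tilde C_{r,0}$ are $\tilde C$ and $\tilde C_r$ made
square by appending zero rows, and the $\mu_k$ are the Hankel singular
values of $\Phi_q$.

\emph{The system.} Keep $A$, $B$, $\chi$ and $\varphi(x)=x$ from
Section~\ref{sec:example}, and let $r=1$. Put $\theta=\frac{29}{30}$,
$a=\frac{75\theta}{97}(-9,4)^\top$ and $e_2=(0,1)^\top$. For $\lambda>0$
consider
\[
\dot x=Ax+e_2\big(a^\top x+\tfrac12u\big),\qquad y=\lambda^2(x_1+x_2),
\]
with $f_{\rm error}(x)=e_2a^\top x$ and
$v=(0,\frac12u,\frac{\sqrt3}2u)^\top$. The transform $T=\lambda I$ balances
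the surrogate, giving $\tilde B=\lambda B$ and
$\tilde C=\lambda[\,1\ \ 1\,]$.

\emph{The hypotheses.} The matrix $A+e_2a^\top$ has trace
$-16+300\theta/97<0$ and determinant $75(1-\theta)>0$, so it is Hurwitz.
Let $\mathcal X$ be one of its Lyapunov ellipsoids. All systems involved
are linear and stable. A small ball $\mathcal U$ about $0$ in $L^2$ is
therefore admissible, and gains over $\mathcal U$ equal $\Hi$ norms. The
vector $\psi(s)=(sI-A)^{-1}e_2=(-9,s+4)^\top/\chi(s)$ satisfies
\[
\|\psi(i\omega)\|^2=\frac{97+\omega^2}{75^2+106\omega^2+\omega^4}
\le\frac{97}{75^2},
\]
with equality at $\omega=0$. Thus $\ell_q=\|\psi\|_\Hi\|a\|=\theta<1$. The
residual and the input act only on the second coordinate, so $\ell_r=0$ and
$G_r=0$.

\emph{The violation.} Since $a^\top\psi(0)=\theta$ and
$[\,1\ \ 1\,]\psi(0)=-\frac1{15}$,
\[
\|G-G_r\|_{\Hi(\mathcal U)}\ge|G(0)|
=\frac{\lambda^2}{30(1-\theta)}=\lambda^2 .
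\]
The symmetric part of $-A$ has eigenvalues $3$ and $13$, so
$\|\Phi_q\|_\Hi\le\lambda/3$. Also $\|\Phi_r\|_\Hi=\lambda/4$, and the
second line of \eqref{eq:claimed} is proportional to $\lambda$. Hence
\eqref{eq:claimed} is at most
$(\frac{\sqrt2}3+\frac14)\lambda^2+O(\lambda)$, which is less than
$\lambda^2$ for large $\lambda$.

The example violates Step~1 of the proof in \cite{bk}. That step bounds the
state by $\|\Phi_q\|_\Hi\|u\|_{L^2}$, although the residual drives the
state as well.

\end{document}
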